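# The Carrot-Stick Principle: A Counterexample, and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is a yes-no question enough for a principal who commits only partially and expects the worst equilibrium? The main theorem of Iakovlev (2026), the Carrot-Stick Principle, says that it is: two-message *polarizing* mechanisms are worst-case optimal. I show that the theorem is false as stated. In a three-state example satisfying all four of that paper's assumptions, no two-message mechanism guarantees more than the no-communication payoff, while a three-message mechanism does. I then prove the theorem's full conclusion under its own hypotheses and two further conditions: the principal has a unique optimal action at the prior, and certain upper contour sets of the agent's value function are convex. Both conditions hold if the principal's best response is unique at every belief. The proof takes about a page and replaces two fixed-point arguments with one application of the minimax theorem.

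## 1 Introduction

How many messages does a principal need if she cannot choose which equilibrium is played? Iakovlev (2026) poses this question in a cheap talk model where the agent always wants a higher action. The principal follows an announced plan with some probability and otherwise best-responds. Theorem 1 of that paper asserts that a virtually optimal mechanism exists, and that the best guarantee can be approached by two-message mechanisms that push her two best responses as far apart as possible.

That theorem cannot be proved at its stated strength, because its second assertion is false. I give a counterexample and a short proof of a corrected statement.

- **The stated hypotheses are insufficient.** Under all of the original assumptions, three messages can guarantee strictly more than two (Theorem 1 and Theorem 2(i)).
- **The failure is confined to mechanisms that force the agent to use at least three messages.** Under the original hypotheses and a unique optimal action at the prior, no mechanism with a two-message equilibrium beats the polarizing ones (Theorem 2(ii)).
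- **Convexity restores the whole conclusion.** If, in addition, the beliefs at which the agent can obtain a given high payoff form a convex set, both assertions hold (Theorem 2(iii)).

The original argument uses a slicing of the belief simplex, a virtual revelation principle, a continuous selection of garblings, Kakutani's theorem and the Eilenberg–Montgomery theorem. The proof here needs none of these. Its tools are the connectedness of an interval and the minimax theorem.

Section 2 credits earlier work and Section 3 sets up the model. Section 4 contains the counterexample. Section 5 states the corrected theorem, Section 6 discusses its limits, and Section 7 proves it.

## 2 Literature

The closest work is Iakovlev (2026), cited throughout in its February 2026 version. I know of no other proof or correction of its main theorem. The model comes from that paper, as do the following ideas:

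- offsetting the principal's discretionary response with her committed plan;
- garbling a polarizing strategy into an equilibrium on the two messages with the highest committed payoffs;
- the convexity of the set of polarizing strategies;
- bounding the agent's no-communication payoff by the maximal spread.

I prove each in the form needed and assume no result of that paper.

Moving posteriors toward the prior until the agent is indifferent is the securability argument of Lipnowski and Ravid (2020). Lemma 1 below is their argument. Reproducing the outcome of a garbled signal from the original signal is the easy direction of Blackwell (1953). The minimax theorem is cited from Sion (1958).

My additions are the counterexample, the merging argument that replaces the slicing, and the observation that a single minimax equality gives both optimality and existence.

## 3 The Model

An agent (he) observes a state $\theta$ in a finite set $\Theta$, drawn from a full-support prior $\rho$. He sends a message to a principal (she), who chooses $a\in[0,1]$. Her payoff $u_P(a,\theta)\in[0,1]$ is continuous in $a$, and each of the actions $0$ and $1$ is optimal in some state. His payoff is a continuous, strictly increasing function of $a$ alone, with range $[0,1]$. After relabeling actions, it equals $a$.

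Let $\underline u(\mu)$ and $\overline u(\mu)$ be the smallest and largest optimal actions at belief $\mu$. The means of mixed best responses fill the interval $[\underline u(\mu),\overline u(\mu)]$. Limits of best responses are best responses, so $\underline u$ is lower semicontinuous and $\overline u$ is upper semicontinuous.

**Equilibrium.** A mechanism $Q=(\pi,\chi)$ has finitely many messages and a lottery $\pi_m$ over actions for each message $m$. The principal follows $\pi_m$ with probability $\chi$ and otherwise best-responds to her posterior $\mu_m$. Write $b_m$ for the mean of $\pi_m$ and $u_m$ for the mean of her best response. As in the original model, $u_m=0$ off path. Message $m$ pays the agent
$$U_A(m)=\chi b_m+(1-\chi)u_m .$$
An equilibrium is a messaging strategy $\sigma$, together with best responses, such that at least two messages are on path and each on-path message maximizes $U_A$. Cheap talk is the case $\chi=0$.

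**Worst-case implementation.** The *guarantee* $G(Q)$ is the infimum of the principal's payoff over the equilibria of $Q$. If there are none, it is her no-communication payoff $V_B=\max_a\mathbb E_\rho[u_P(a,\theta)]$. Let $V^\star=\sup_QG(Q)$. This value is *virtually implemented* by mechanisms $Q_k$ if $\chi_k<1$, $\chi_k\to1$ and $G(Q_k)\to V^\star$.

**Polarization.** Let $\overline\Delta$ be the supremum of $u_H-u_L$ over all strategies with exactly two on-path messages $L,H$ and all best responses to them. A two-message strategy is *polarizing* if it attains $\overline\Delta$ under some labeling of its messages. A mechanism is *polarizing* if it has two messages, has $\chi<1$, and admits a polarizing strategy in equilibrium.

The four original assumptions are as follows.

**Assumption 1.** There are at most two optimal actions at every belief. There is only one at almost every belief and at each degenerate belief.

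**Assumption 2.** Exactly one pair $(u_L,u_H)$, denoted $(\ell,h)$, attains $u_H-u_L=\overline\Delta$.

**Assumption 3.** No cheap talk equilibrium pays the agent more than $\overline u(\rho)$.

**Assumption 4.** The polarizing strategy is unique up to labeling.

The Carrot-Stick Principle claims that, under Assumptions 2 and 3, a virtually optimal mechanism exists and
$$V^\star=\sup_{Q\text{ polarizing}}G(Q).\tag{1}$$

**Balanced plans.** Call a family of lotteries $\tau=(\tau_m)$ *balanced* if they all have the same mean. Write
$$V(\tau,\sigma)=\sum_{\theta,m}\rho(\theta)\sigma(m|\theta)\,\mathbb E_{\tau_m}[u_P(a,\theta)].$$
One construction serves both the counterexample and the proof. Given a balanced plan $\tau$, targets $z_m\in[0,1]$ and $\varepsilon\in(0,\frac12)$, define $Q_\varepsilon(\tau,z)$ by
$$\chi=1-\varepsilon,\qquad \pi_m=\frac{(1-2\varepsilon)\tau_m+\varepsilon\,\delta_{1-z_m}}{1-\varepsilon},$$
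where $\delta_a$ is the point mass at $a$. In this mechanism,
$$U_A(m)=\text{constant}+\varepsilon\,(u_m-z_m).\tag{2}$$
The principal follows $\tau$ with probability $1-2\varepsilon$, so her payoff against $\sigma$ is within $2\varepsilon$ of $V(\tau,\sigma)$.

## 4 A counterexample

**Theorem 1.** *There is a three-state environment that satisfies Assumptions 1–4, has a unique optimal action at the prior, and violates (1). In it, every polarizing mechanism guarantees at most $V_B$, while some three-message mechanism guarantees strictly more.*

**Proof.** Let $\Theta=\{1,2,3\}$ with the uniform prior, and write beliefs as $(p_1,p_2,p_3)$. On $F=\{0,\,0.3,\,0.6,\,0.9,\,1\}$, define the principal's payoffs by the second column below.

| Action | Payoffs in states $1,2,3$ | Expected payoff | Optimal exactly when | Probability bound |
|---|---|---|---|---|
| $0$ | $(1,-4,-4)$ | $5p_1-4$ | $p_1\ge 4/5$ | $5/12$ |
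| $0.3$ | $(-2,1,-2)$ | $3p_2-2$ | $2/3\le p_2\le 4/5$ | $1/2$ |
| $0.6$ | $(0,0,0)$ | $0$ | $p_1\le 4/5$ and $p_2,p_3\le 2/3$ | $1$ |
| $0.9$ | $(-6,2,-6)$ | $8p_2-6$ | $p_2\ge 4/5$ | $5/12$ |
| $1$ | $(-2,-2,1)$ | $3p_3-2$ | $p_3\ge 2/3$ | $1/2$ |

Extend $u_P$ to $[0,1]$ by interpolating linearly and subtracting $\operatorname{dist}(a,F)$. An action outside $F$ is then strictly worse, in every state, than a lottery over its two neighbors in $F$, so it is never optimal. Payoffs lie in $[-7,2]$. The normalization $(u_P+7)/9$ changes no comparison, and I keep the units of the table.

The last column bounds the total probability of the messages after which the action is optimal, under any strategy. It follows from Bayes' rule: messages with $p_i\ge c$ have total probability at most $1/(3c)$.

*Assumptions 1 and 3.* Ties occur only on the four disjoint segments $p_1=4/5$, $p_2=2/3$, $p_2=4/5$ and $p_3=2/3$, and each involves two actions. This gives Assumption 1. At the prior only $0.6$ is optimal, so $V_B=0$. In a cheap talk equilibrium paying more than $0.6$, action $0.9$ or $1$ would be optimal after every on-path message. This is impossible because $5/12+1/2<1$.

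*Assumptions 2 and 4.* Suppose a two-message strategy has best responses with $u_H-u_L\ge0.7$. Then $u_L\le0.3$ and $u_H\ge0.7$. So $0$ or $0.3$ is optimal after $L$, and $0.9$ or $1$ is optimal after $H$. By the probability bounds, both messages have probability $1/2$, and neither $0$ nor $0.9$ is optimal after either. Hence $(u_L,u_H)=(0.3,1)$.

The bounds hold with equality, so state 2 always sends $L$ and state 3 always sends $H$. State 1 must then mix equally. Conversely, this strategy has posteriors $(\frac13,\frac23,0)$ and $(\frac13,0,\frac23)$, which support the pair $(0.3,1)$. Thus $\overline\Delta=0.7$ and both assumptions hold.

*Polarizing mechanisms.* Action $0.6$ is optimal at both of these posteriors. No response to the polarizing strategy therefore earns more than $0$. Every polarizing mechanism admits this strategy in equilibrium, so it guarantees at most $0$.

*Three messages.* Use messages $1,2,3$ with targets $z=(0,\,0.9,\,1)$ and the balanced plan
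$$\tau_1=\tau_3=\delta_{0.6},\qquad \tau_2=\tfrac12\delta_{0.3}+\tfrac12\delta_{0.9}.$$
By (2), truth-telling is an equilibrium of $Q_\varepsilon(\tau,z)$.

Consider any equilibrium $\sigma$, and let $k=\max_m(u_m-z_m)\ge u_1\ge0$. Every on-path message has $u_m=z_m+k$. Message 2 or 3 is on path, so $k\le0.1$. Consequently, whenever the message in question is on path:

- action $0$ is optimal after message 1;
- action $0.9$ or $1$ is optimal after message 2;
- action $1$ is optimal after message 3.

Messages after which $0$ or $1$ is optimal have total probability at most $11/12$. So message 2 has probability at least $1/12$, and $0.9$ is optimal after it. At its posterior $p_2\ge4/5$, where both $0.3$ and $0.9$ earn at least $2/5$. Therefore
$$V(\tau,\sigma)\ge\tfrac1{12}\cdot\tfrac25=\tfrac1{30}.$$
Payoffs lie in an interval of length 9, so $G(Q_\varepsilon(\tau,z))\ge\frac1{30}-18\varepsilon$. This is positive for $\varepsilon<1/540$. ∎

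In every equilibrium of this mechanism the three messages have probabilities at most $5/12$, $5/12$ and $1/2$, so all three are used. The example thus contradicts Lemma 7 of Iakovlev (2026), which says that a mechanism guaranteeing more than $V_B$ has a two-message equilibrium.

The argument for that lemma arranges the level sets of the agent's payoff as successive slices of the simplex. Here they branch toward different vertices. For instance, the beliefs at which he can receive $0.9$ form two separate pieces, $\{p_2\ge4/5\}$ and $\{p_3=2/3\}$.

## 5 Worst-case implementation

### 5.1 Characterization

In the example, two messages that each lead to a high action can lead to a lower one when merged. The following condition excludes this.

**Assumption C.** For every $w>\overline\Delta$, the set $\{\mu:\overline u(\mu)\ge w\}$ is convex.

**Proposition 1.** *Each of the following implies Assumption C.*

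*(a) $\overline\Delta=1$, as when there are two states, with action $0$ optimal in one and action $1$ in the other.*

*(b) The optimal actions form an interval at every belief, as when best responses are unique or each $u_P(\cdot,\theta)$ is concave.*

*(c) Assumption 3 holds at every prior in $\Delta(\Theta)$.*

Condition (b) is unaffected by the relabeling of actions in Section 3, so concavity in the original action suffices.

Under Assumption 2, let $S$ be the set of strategies on $\{L,H\}$ that use both messages and make $\ell$ optimal after $L$ and $h$ optimal after $H$. Let $B$ be the set of balanced plans on $\{L,H\}$, and put
$$W=\sup_{\tau\in B}\ \inf_{\sigma\in S}V(\tau,\sigma).$$
Constant plans are balanced, so $W\ge V_B$.

**Theorem 2 (Corrected Carrot-Stick Principle).** *Suppose Assumption 2 holds.*

*(i) Some $\tau^\star\in B$ attains $W$. The mechanisms $Q_\varepsilon=Q_\varepsilon(\tau^\star,(\ell,h))$ are polarizing, and $G(Q_\varepsilon)\to W$ as $\varepsilon\to0$. No two-message mechanism guarantees more than $W$.*

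*Suppose also that Assumption 3 holds and that the optimal action at the prior is unique.*

*(ii) Any mechanism that has an equilibrium with exactly two on-path messages guarantees at most $W$.*

*(iii) If Assumption C holds as well, then*
$$V^\star=\sup_{Q\text{ polarizing}}G(Q)=W,$$
*and the mechanisms $Q_\varepsilon$, which converge to $(\tau^\star,1)$, virtually implement $V^\star$.*

Assumptions 1 and 4 are not used. By part (i), no two-message mechanism in the counterexample guarantees more than $V_B$.

### 5.2 Proof sketch

Rank a mechanism's messages by their committed payoffs, and merge all but the first in one of its equilibria. This shows that a discretionary spread of at most $\overline\Delta$ can offset the committed gap between the top two messages. Every $\sigma\in S$ can then be garbled into an equilibrium on those two messages, so the guarantee is at most $\inf_\sigma\max_\tau V$. The mechanisms $Q_\varepsilon$ approach $\max_\tau\inf_\sigma V$. The minimax theorem says that these two numbers agree.

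## 6 Discussion

Assumption C is used only to merge messages. By part (ii), it can be replaced by the conclusion of the original Lemma 7. Under the remaining hypotheses, the short proof therefore covers every environment in which that lemma is true.

Uniqueness of the optimal action at the prior is used only to obtain $\overline u(\rho)\le\overline\Delta$, and can be replaced by that inequality. The original proof uses the same inequality and treats the agent's no-communication payoff as a single number.

Under Assumptions 2 and 3 alone, $V^\star$ can exceed $W$. I do not determine $V^\star$ in that generality, or whether it is always attained or virtually implemented.

## 7 Proofs

I use the following special case of Sion (1958).

**Minimax theorem.** *Let $X$ and $Y$ be nonempty convex subsets of topological vector spaces, with $X$ compact. If $f:X\times Y\to\mathbb R$ is continuous and affine in each argument separately, then $\max_X\inf_Yf=\inf_Y\max_Xf$, and the maxima are attained.*

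**Lemma 1.** *(a) Let $f\le g$ be real functions on $[0,1]$, with $f$ lower and $g$ upper semicontinuous. If $f(0)\le d\le g(1)$, then $f(t)\le d\le g(t)$ for some $t$.*

*(b) Let $\nu=\sum_{m=1}^kq_m\mu_m$ be an average of $k\ge2$ beliefs with positive weights, and suppose $\overline u(\nu)<w\le\overline u(\mu_m)$ for all $m$. Then $\nu$ is an average, with positive weights, of $k$ beliefs at each of which some best response has mean $w$. In particular, cheap talk with prior $\nu$ has an equilibrium paying the agent $w$.*

**Proof.** (a) The sets $\{f\le d\}$ and $\{g\ge d\}$ are closed and nonempty, and they cover $[0,1]$. Hence they meet.

(b) Apply (a) to $\underline u$ and $\overline u$ on the segment from $\nu$ to $\mu_m$. This gives a belief $\nu+t_m(\mu_m-\nu)$ at which some best response has mean $w$. Since $\overline u(\nu)<w$, we have $t_m>0$. With weights proportional to $q_m/t_m$, these beliefs average to $\nu$, so they are the posteriors of a messaging strategy. With these best responses, each of its messages pays the agent $w$. ∎

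### 7.1 Proof of Theorem 2

**Step 1: polarizing mechanisms approach $W$.** A two-message strategy admits best responses with $u_H-u_L=\overline\Delta$ if and only if it lies in $S$. Indeed, such responses force $\overline u(\mu_H)-\underline u(\mu_L)=\overline\Delta$. By Assumption 2, the optimal actions $\underline u(\mu_L)$ and $\overline u(\mu_H)$ are then $\ell$ and $h$. The converse is immediate. In particular, $S$ is nonempty.

The set $S$ is convex. Positivity of the two message probabilities is preserved by mixing, and optimality of an action $a'$ after $m$ is the linear system
$$\sum_\theta\rho(\theta)\sigma(m|\theta)\,[u_P(a',\theta)-u_P(a,\theta)]\ge0\quad\text{for all }a.$$
The set $B$ is convex and weak\* compact, and $V$ is continuous and affine in each argument. The minimax theorem gives $\tau^\star\in B$ with
$$W=\inf_{\sigma\in S}V(\tau^\star,\sigma)=\inf_{\sigma\in S}\ \max_{\tau\in B}V(\tau,\sigma).\tag{3}$$

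By (2), the agent is indifferent in $Q_\varepsilon$ exactly when $u_H-u_L=h-\ell=\overline\Delta$. Its set of equilibrium strategies is therefore $S$. Hence $Q_\varepsilon$ is polarizing and $|G(Q_\varepsilon)-W|\le2\varepsilon$.

It remains to prove the upper bounds. A mechanism without equilibria guarantees $V_B\le W$. So fix a mechanism $Q$ that has an equilibrium, and number its messages so that $b_1\ge b_2\ge\cdots$. Consider the inequality
$$\chi(b_1-b_2)\le(1-\chi)\overline\Delta.\tag{4}$$

**Step 2: inequality (4) implies $G(Q)\le W$.** Choose $d\in[0,\overline\Delta]$ with $\chi(b_1-b_2)=(1-\chi)d$, and fix $\sigma\in S$. For $t\in[0,1]$, let the agent draw $L$ or $H$ according to $\sigma$. With probability $t$ he reports $L$ as message 1 and $H$ as message 2. Otherwise he picks between messages 1 and 2 with a fair coin.

Both messages are on path for every $t$, so their posteriors $\mu_1^t,\mu_2^t$ are continuous in $t$. They equal $\rho$ at $t=0$. The functions
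$$f(t)=\underline u(\mu_2^t)-\overline u(\mu_1^t),\qquad g(t)=\overline u(\mu_2^t)-\underline u(\mu_1^t)$$
thus satisfy $f(0)\le0\le d\le\overline\Delta=g(1)$. By Lemma 1(a), some $t$ admits best responses with $u_2-u_1=d$. Then $U_A(1)=U_A(2)$, and any other message $m$ pays $\chi b_m\le\chi b_1\le U_A(1)$. This is an equilibrium of $Q$.

Let $\tau_L$ and $\tau_H$ be the distributions of the final action in this equilibrium, conditional on the draws $L$ and $H$. Each is a mixture of the action distributions following messages 1 and 2, both of which have mean $U_A(1)$. So $\tau\in B$, and the principal's equilibrium payoff is $V(\tau,\sigma)$. Therefore $G(Q)\le\max_{\tau\in B}V(\tau,\sigma)$ for every $\sigma\in S$, and (3) gives $G(Q)\le W$.

**Step 3: inequality (4) holds.** Take an equilibrium of $Q$. In parts (i) and (ii), take one with exactly two on-path messages. Let $w$ be the smallest $u_m$ among the on-path messages $m\ne1$. A message attaining $w$ has $b_m\le b_2$ and is weakly preferred to message 1, so
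$$\chi(b_1-b_2)\le(1-\chi)(w-u_1).$$
It suffices to show that $w-u_1\le\overline\Delta$. Suppose not. Then $w>\overline\Delta$, since $u_1\ge0$.

*Case 1: message 1 is on path.* Merge the other on-path messages into one, whose posterior $\nu$ is an average of theirs. Then $\overline u(\nu)\ge w$. In parts (i) and (ii) this holds because there is only one such message, and in part (iii) it follows from Assumption C. The merged strategy has two messages, so
$$\overline\Delta\ge\overline u(\nu)-u_1\ge w-u_1,$$
a contradiction.

*Case 2: message 1 is off path.* This cannot occur in part (i). Consider the strategy that sends $L$ with probability $\eta$ in one state where action $0$ is optimal, and sends $H$ otherwise. Its posterior after $H$ tends to $\rho$ as $\eta\downarrow0$. Lower semicontinuity and uniqueness at the prior give
$$\overline\Delta\ge\underline u(\rho)=\overline u(\rho).$$
Thus $\overline u(\rho)<w\le\overline u(\mu_m)$ for every on-path message $m$ of the equilibrium. By Lemma 1(b), some cheap talk equilibrium pays $w$, contradicting Assumption 3.

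Steps 2 and 3 give $G(Q)\le W$ in each of the three parts. Together with Step 1, this proves the theorem. ∎

### 7.2 Proof of Proposition 1

Under (a), the sets in Assumption C are empty.

For (b) and (c), suppose $\{\overline u\ge w\}$ is not convex. Then some belief $\nu$ with $\overline u(\nu)<w$ lies between two of its points. By Lemma 1(b), $\nu$ is an average of two beliefs at which some best response has mean $w$. Under (b), the action $w$ is itself optimal at both beliefs, and hence at $\nu$. This contradicts $\overline u(\nu)<w$. Under (c), the cheap talk equilibrium from Lemma 1(b) contradicts Assumption 3 at the prior $\nu$. ∎
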